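# CorePlanner: optimal and scalable matrix mechanisms beyond marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Published tables often combine categorical attributes with range or prefix-sum queries on numerical ones. For pure marginals, ResidualPlanner finds the optimal Gaussian matrix mechanism without enumerating the exponentially large record domain. Its authors asked whether this can also be done for such generalized marginals.

We answer this question with a mechanism called CorePlanner. It is exactly optimal and runs in polynomial time when there are any number of categorical attributes and a bounded number of other attributes. It is within a factor $2^k$ of optimal on every workload of $k$-way generalized marginals. For the workload of all $k$-way tables, including all $k$-way range queries, it gives a polynomial-time approximation scheme.

We also identify exactly which query types admit scalable optimal solutions on all workloads. If a query type satisfies an explicit balance condition, the optimal total variance has a closed form. Otherwise it is NP-hard to approximate within $2^{\Omega(k)}$ for every $k\ge3$. Prefix sums and ranges are on the hard side.

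## 1 Introduction

A marginal counts the records that have each combination of values of a few attributes. For an ordered attribute such as age, users usually want counts of ranges instead. A *generalized marginal* [1] gives each attribute a *base matrix*, which lists the queries of interest on that attribute, and takes their Kronecker product. Age ranges tabulated by race are one example.

Matrix mechanisms [5] answer such queries under differential privacy, without bias and with known variances. The best Gaussian matrix mechanism solves a semidefinite program whose size is exponential in the number of attributes.

The main theorem of He et al. [1, 2] removes this obstacle when every base matrix is the identity: their ResidualPlanner is scalable and exactly optimal. Their extension to other base matrices, ResidualPlanner+, has no optimality guarantee, and they list optimality for range queries as an open problem. Later work proved optimality for circulant base matrices [3] and lowered the error on general workloads [4]. Even so, all of these mechanisms can be suboptimal by a factor exponential in $k$ on the workload of all $k$-way prefix sums (Example 2).

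Two ideas lead further. First, each attribute should be centered at a distribution chosen for its base matrix, which is usually not uniform. Second, a few attributes, called the *core*, can be optimized jointly. Our contributions are as follows. As in [1], optimality is among Gaussian matrix mechanisms.

1. **Exact optimality beyond marginals.** CorePlanner is optimal whenever the attributes outside the core are *balanced*, which includes identity and circulant base matrices. The base matrices in the core are arbitrary. With categorical attributes outside the core, this holds for regular losses such as maximum variance. The optimality theorem of [1] is the case of an empty core.
2. **A guarantee for every workload.** With any core, including the empty one, every table's total variance is within $2^k$ of that of any competing mechanism, simultaneously. The factor does not depend on the number of attributes or on their domain sizes.
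3. **An approximation scheme.** For the total variance of all $k$-way tables, a core of size depending only on $k$ and $\varepsilon$ gives a $(1+\varepsilon)$-optimal mechanism. For all $k$-way ranges on $d\ge10k^3$ attributes of size $m$, the empty core already has ratio $1+O(k^3/(d\log m))$.
4. **A dichotomy.** For *every* unbalanced base matrix, the optimal total variance is NP-hard to approximate within $2^{\Omega(k)}$. Unless P = NP, neither the balance condition nor the exponential dependence on $k$ can be removed.

Section 2 gives background and Section 3 covers related work. Section 4 presents CorePlanner and the main theorem. Section 5 gives the approximation scheme, Section 6 gives the dichotomy, and Section 7 concludes. Proofs are in the appendices.

## 2 Preliminaries

A record has $d$ attributes, and attribute $i$ takes values in $[m_i]$. For $S\subseteq[d]$ let $X_S=\prod_{i\in S}[m_i]$. A dataset is a vector $\mathbf x$ of counts indexed by $X_{[d]}$.

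For scalars $c_i$ we write $c_S=\prod_{i\in S}c_i$, and for matrices or vectors $M_i$ we write $M_S=\bigotimes_{i\in S}M_i$. Kronecker factors are matched by attribute, regardless of the order in which they are written. The nuclear norm is $\|\cdot\|_*$, and $M^{\dagger/2}=(M^\dagger)^{1/2}$. For a distribution $\lambda$, we put $\Lambda=\operatorname{diag}(\lambda)$.

Attribute $i$ has a base matrix $W_i$ with $m_i$ columns, not all equal. Following [1], we assume that $\mathbf 1^T$ is in its row space. The *table* on $A\subseteq[d]$ is the query matrix $Q_A=W_A\otimes\mathbf 1^T$, where the last factor sums out the other attributes.

A *workload* is a collection of sets $A$ with $|A|\le k$. Its *size* is $d$ plus the total number of entries of the matrices $W_A$.

| Symbol | Meaning |
|---|---|
| $H$, $N$ | the core and its complement $[d]\setminus H$ |
| $\mathcal R$ | the subsets of $N$ that lie in some workload set |
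| $p_i,\ \mu_i,\ C_i$ | centering distribution, center and covariance of attribute $i$ |
| $g_i,\ a_i$ | $\operatorname{tr}C_i^{1/2}$ and $\lVert\mu_i\rVert^2$ |
| $\rho_i$ | imbalance of attribute $i$ |
| $K_R$ | parameter of the base mechanism for $R\in\mathcal R$ |

### 2.1 Differential Privacy

A linear Gaussian mechanism releases $B\mathbf x+\mathcal N(0,\Sigma)$. Its *privacy cost matrix* is $\Gamma=B^T\Sigma^{-1}B$, and its *privacy cost* is the largest diagonal entry of $\Gamma$. Under addition or removal of a record, cost $c$ gives $(c/2)$-zCDP and $\sqrt c$-Gaussian DP [14]. The cost matrices of independent mechanisms add.

### 2.2 Matrix Mechanism

The best linear unbiased estimate of a query $q$ has variance $\operatorname{Var}(q;\Gamma)=q\Gamma^\dagger q^T$. The variance is infinite if $q$ is outside the row space of $\Gamma$. Completing the square shows that the sum of the variances of the rows of $Q$ is
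$$\operatorname{SoV}(Q;\Gamma)=\sup_F\ \big[\,2\langle Q,F\rangle-\operatorname{tr}(F\Gamma F^T)\,\big].\tag{1}$$

Given weights $w_A\ge0$, let $\mathrm{OPT}$ be the least value of $\sum_Aw_A\operatorname{SoV}(Q_A;\Gamma)$ at privacy cost 1. We use the following form of a standard duality [7, 8].

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be matrices with columns indexed by a finite set $X$. Minimize $\sum_j\operatorname{SoV}(Y_j;K_j)$ over $K_j\succeq0$ subject to $\sum_jK_j(y,y)\le1$ for all $y\in X$. The minimum equals*
$$\max_\lambda\Big(\sum_j\|Y_j\Lambda^{1/2}\|_*\Big)^2,$$
*where $\lambda$ ranges over distributions on $X$.*

## 3 Additional Related Work

HDMM [6] optimizes over strategy templates. It is optimal for a single Kronecker product, but not for general unions of them.

The closest results are those of Lebeda, Nikolov and Tang [3] and QuerySmasher [4]. The weighted Fourier mechanism of [3] is optimal for circulant base matrices. It is asymptotically optimal for prefix queries as all numerical domains grow. QuerySmasher accepts any queries that can be computed from marginals. It projects them onto the residual spaces of [1] and solves each space separately. Under total variance it dominates ResidualPlanner+ and the Fourier mechanism [4].

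We borrow several tools:

- Releasing one base mechanism for each subset of a table comes from [1, 2].
- The best center for a single set of vectors, and its description through $\operatorname{tr}C^{1/2}$, are due to Nikolov and Tang [7].
- Lebeda [9] centers one-way queries and pays separately for the record count.
- Our lower bounds use the Efron–Stein decomposition [10].
- Lemma 6 adapts Gao's quantum union bound [11] and its short proof by O'Donnell and Venkateswaran [12].
- The hardness proof starts from Håstad's theorem [13].

## 4 CorePlanner

### 4.1 Loss Functions Supported by CorePlanner

Fix a core $H\subseteq[d]$. For a row vector $u$ indexed by $X_H$ and a set $S\in\mathcal R$, define the *slice*
$$Q_{u,S}=u\otimes W_S\otimes\mathbf 1^T.$$
For $B\subseteq H$, let $E_B=W_B\otimes\mathbf 1^T$, with columns indexed by $X_H$. The table on $A$ consists of the slices $Q_{u,A\setminus H}$, where $u$ is a row of $E_{A\cap H}$.

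**Definition 1.** A *slice loss* is a continuous, convex, nondecreasing function of the sums of variances of the workload's slices. A *regular loss* is a continuous, convex, nondecreasing function of the cell variances that is unchanged by permuting cells within a table.

Weighted total variance is a slice loss, and weighted maximum variance is regular. The definition of regularity in [1] does not ask for monotonicity. This makes no practical difference, because any variance can be increased by adding noise to the reconstructed answer.

### 4.2 Base Mechanisms used by CorePlanner

Let $\phi(1),\dots,\phi(m)$ be the columns of a base matrix $W$, and let $\mathcal D$ be the span of their differences. Choose a distribution $p$ on the columns that maximizes $g=\operatorname{tr}C^{1/2}$, where $C$ is their covariance under $p$. The *center* is $\mu=Wp$, and we put $a=\|\mu\|^2$. The row space assumption gives $\mu\ne0$.

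**Lemma 2** (cf. [7]). *The range of $C$ is $\mathcal D$, and $(\phi(j)-\mu)^TC^{\dagger/2}(\phi(j)-\mu)\le g$ for all $j$. All maximizers $p$ have the same center.*

**Definition 2.** The *imbalance* of $W$ is $\rho=\|\mathrm{Proj}_{\mathcal D}\,\mu\|/\|\mu\|\in[0,1]$. We call $W$ *balanced* if $\rho=0$, that is, if $W^TWp$ is a constant vector.

**Lemma 3.** *If $W^TW$ is invariant under a transitive group of permutations, then $W$ is balanced. The prefix-sum matrix is unbalanced for $m\ge2$, and the range matrix is unbalanced for $m\ge3$.*

Balance does not require symmetry. Subtracting $\mu$ from the columns of any $W$ and appending a row of ones produces a balanced matrix.

**Example 1.** Prefix sums on three values have columns $(1,1,1)$, $(0,1,1)$ and $(0,0,1)$. Here $p=(\frac38,\frac14,\frac38)$, $\mu=(\frac38,\frac58,1)$, $g^2=\frac{27}{32}$ and $\rho^2=\frac{17}{49}$.

For each attribute define
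$$\mathrm{Sub}_i=g_i^{-1/2}C_i^{\dagger/4}(W_i-\mu_i\mathbf 1^T),\qquad L_i=g_i^{1/2}C_i^{1/4}.$$
By Lemma 2, the columns of $\mathrm{Sub}_i$ have norm at most 1, and
$$W_i=\mu_i\mathbf 1^T+L_i\,\mathrm{Sub}_i,\qquad\|L_i\|_F=g_i.\tag{2}$$

For each $R\in\mathcal R$, CorePlanner chooses a matrix $K_R\succeq0$ indexed by $X_H$ and releases
$$\omega_R=(K_R^{1/2}\otimes\mathrm{Sub}_R\otimes\mathbf 1^T)\,\mathbf x+\mathcal N(0,I).$$
This needs only the marginal on $H\cup R$. The bound on the columns of $\mathrm{Sub}_i$ shows that the total privacy cost is at most
$$\operatorname{cost}(K)=\max_{y\in X_H}\sum_{R\in\mathcal R}K_R(y,y).$$

**Theorem 1 (Main theorem).** *Fix any base matrices, workload and core. Consider any linear Gaussian mechanism, with cost matrix $\Gamma$ and privacy cost $c$. There are data-independent parameters $K_R$ with $\operatorname{cost}(K)\le c$ for which CorePlanner answers every slice $Q_{u,S}$ with sum of variances at most*
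$$\kappa_S\cdot\operatorname{SoV}(Q_{u,S};\Gamma),\qquad\text{where }\kappa_S=\prod_{i\in S}(1+\rho_i)\le2^k.$$

**Corollary 1.**

1. *For every slice loss, CorePlanner with budget $c\cdot\max_A\kappa_{A\setminus H}$ is at least as accurate as every linear Gaussian mechanism of cost $c$. In particular, its weighted total variance at cost 1 is at most $2^k\,\mathrm{OPT}$.*
2. *If all attributes outside the core are balanced, CorePlanner is exactly optimal for every slice loss.*
3. *If all base matrices outside the core are circulant, for instance identities, it is exactly optimal for every regular loss.*

*Parts 2 and 3 hold both for minimizing loss at a given cost and for minimizing cost at a given loss.*

If $H=\emptyset$ and all $W_i=I$, then $\mathrm{Sub}_i$ is proportional to $I-\mathbf 1\mathbf 1^T/m_i$, and we recover ResidualPlanner and its optimality.

This section remains valid without the row space assumption. If $\mu_i=0$, read $\rho_i$ and $\mu_i/\|\mu_i\|$ as 0 and omit the terms that vanish. Part 3 then also contains the optimality theorem of [3] for product queries.

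### 4.3 Reconstruction

**Lemma 4.** *Suppose $\operatorname{Var}(u;K_R)<\infty$ for all $R\subseteq S$. Then $\sum_{R\subseteq S}(uK_R^{\dagger/2}\otimes L_R\otimes\mu_{S\setminus R})\,\omega_R$ is an unbiased estimate of $Q_{u,S}\mathbf x$. Its covariance is*
$$\sum_{R\subseteq S}\operatorname{Var}(u;K_R)\;L_RL_R^T\otimes\mu_{S\setminus R}\,\mu_{S\setminus R}^T,$$
*and its sum of variances is*
$$V(u,S)=\sum_{R\subseteq S}g_R^2\,a_{S\setminus R}\operatorname{Var}(u;K_R).\tag{3}$$

### 4.4 Selecting the Base Mechanisms

By (1) and (3), $V(u,S)$ is convex in the matrices $K_R$. The constraint $\operatorname{cost}(K)\le c$ consists of $|X_H|$ linear inequalities. Selection is therefore a convex program.

For weighted total variance, define
$$v_{B,R}=\sum_{A:\ A\cap H=B,\ A\supseteq R}w_A\,a_{A\setminus(H\cup R)},$$
and let $Y_R$ stack the matrices $\sqrt{v_{B,R}}\,E_B$ over $B\subseteq H$. The objective is then $\sum_R\operatorname{SoV}(g_RY_R;K_R)$. By Lemma 1, its minimum at cost 1 is $T_H^2$, where
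$$T_H=\max_\lambda\sum_{R\in\mathcal R}g_R\|Y_R\Lambda^{1/2}\|_*\tag{4}$$
and $\lambda$ ranges over distributions on $X_H$.

With an empty core, the $K_R$ are scalars and the solution has a closed form:
$$\tau_R=g_R\Big(\sum_{A\supseteq R}w_Aa_{A\setminus R}\Big)^{1/2},\qquad T_\emptyset=\sum_R\tau_R,\qquad K_R=\tau_R/T_\emptyset.\tag{5}$$

### 4.5 Computational Complexity

As in [1], we regard explicit convex programs of polynomial size as solvable and suppress solver precision. Centering takes one program in $m_i$ variables for each attribute. Selection has at most $2^{|A|}$ matrix variables of side $|X_H|$ for each table $A$. Measurement and reconstruction are Kronecker matrix–vector products.

The total time is therefore polynomial in the number of records, the workload size and $|X_H|$. In particular, it is polynomial for every core of bounded size.

## 5 An Approximation Scheme for All $k$-Way Tables

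The factor $2^k$ is pessimistic when no attribute occurs in a large share of the tables. To make this precise, draw a random table $A$ with probability proportional to $w_Aa_A$. For $B\subseteq H$ and $S\subseteq N$ with $v_{B,S}>0$, let $\Pr_{B,S}$ denote conditioning on $A\cap H=B$ and $A\supseteq S$. Also define
$$\theta_i=\frac{\mu_i^TC_i^{1/2}\mu_i}{a_ig_i}\in[0,1].$$

**Theorem 2.** *Suppose $\theta_i\Pr_{B,S}(i\in A)\le\eta$ for all such $B,S$ and all $i\in N\setminus S$, where $k^2\eta\le1/10$. Then $T_H^2\le(1+7k^2\eta)\,\mathrm{OPT}$.*

**Lemma 5.** *For prefix sums and for ranges on $m$ values, $\theta=O(1/\log m)$.*

Suppose that all attributes share a base matrix, $w_A$ depends only on $|A|$, and $H=\emptyset$. By symmetry we can take $\eta=k\theta/d$. For ranges or prefix sums with $d\ge10k^3$, the closed form (5) is therefore within
$$1+O\!\left(\frac{k^3}{d\log m}\right)$$
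of optimal. For prefix sums, a ratio tending to 1 as $m\to\infty$ was already achieved in [3]. The earlier residual and Fourier mechanisms do not converge as $d\to\infty$.

**Example 2.** Take all $k$-way tables with unit weights and the base matrix of Example 1. As $d\to\infty$, formula (5) gives total variance $(1+o(1))\binom dk^2(27/32)^k$.

QuerySmasher divides its budget among subworkloads, and its total variance is the square of the sum of the square roots of their optimal losses [4, Algorithm 1]. Here $\binom dk$ of the subworkloads equal $(W-W\mathbf 1\mathbf 1^T/3)^{\otimes k}$. Lemma 1 with $\lambda=(\frac12,0,\frac12)^{\otimes k}$ shows that each of these has loss at least $(8/9)^k$. So QuerySmasher, and every mechanism that it dominates, is suboptimal by a factor of at least $(256/243)^k-o(1)$.

When the attributes differ, a few of them may carry most of the weight. Moving those into the core gives the following result.

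**Theorem 3.** *Let the base matrices be arbitrary, and let $w_A$ depend only on $|A|$, with $w_A=0$ for $|A|>k$. For every $\varepsilon\in(0,1]$, one can find in polynomial time a core with $|H|=O(k^42^{k/2}/\varepsilon^2)$ and $T_H^2\le(1+\varepsilon)\,\mathrm{OPT}$.*

For fixed $k$ this is a polynomial-time approximation scheme. Rescaling the $W_i$ extends it to weights of the form $c_{|A|}\prod_{i\in A}c'_i$. These include the three weighting schemes studied in [1].

## 6 The Limits of Scalable Optimality

**Theorem 4.** *Fix a base matrix $W$, and consider workloads in which every attribute uses $W$.*

1. *If $W$ is balanced, then $\mathrm{OPT}=T_\emptyset^2$ for all workloads and weights.*
2. *If $W$ is unbalanced, there is an $\varepsilon=\varepsilon(W)>0$ such that, for every fixed $k\ge3$, approximating $\mathrm{OPT}$ within $(1+\varepsilon)^{\lfloor k/3\rfloor}$ is NP-hard. This holds even when all weights are 1.*

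Part 1 follows from Corollary 1, and part 2 is proved in Appendix D. By Lemma 3, part 2 applies to three-way range queries on attributes with three values. Unless P = NP, no polynomial-time selection step that reports its total variance is optimal on all such workloads.

## 7 Conclusion and Future Work

The optimality of ResidualPlanner extends exactly to balanced attributes together with a bounded number of arbitrary ones. It extends within $1+\varepsilon$ to all $k$-way tables, and within $2^k$ to every generalized marginal workload. Theorem 4 rules out a scalable exact solution in general, unless P = NP.

Several questions remain. Our guarantees for maximum cell variance require circulant base matrices outside the core. The core in Theorem 3 is too large for practice, and the best small core should be studied experimentally. The complexity for $k=2$ and the best base of the exponential are also open.

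## Appendix A. Optimality Proof of CorePlanner

### A.1 Notation

Let $P_i=\operatorname{diag}(p_i)$, and let $s_i=P_i^{1/2}\mathbf 1$, which is a unit vector. Put $Z_i=(W_i-\mu_i\mathbf 1^T)P_i^{1/2}$. Then
$$W_iP_i^{1/2}=\mu_is_i^T+Z_i,\qquad Z_is_i=0,\qquad Z_iZ_i^T=C_i.$$
For $R\subseteq N$ define
$$\Pi_R=\bigotimes_{i\in R}(I-s_is_i^T)\otimes\bigotimes_{i\in N\setminus R}s_is_i^T.$$
These are mutually orthogonal projections that sum to the identity.

### A.2 Proof of Theorem 1

Let $\hat\Gamma=(I\otimes P_N^{1/2})\,\Gamma\,(I\otimes P_N^{1/2})$. Define $K_R\succeq0$ through its quadratic form on row vectors $f$:
$$fK_Rf^T=\operatorname{tr}\big((f^Tf\otimes\Pi_R)\hat\Gamma\big).$$
Since $\sum_{R\in\mathcal R}\Pi_R\preceq I$,
$$\sum_RK_R(y,y)\le\mathbb E_{z\sim p_N}\Gamma\big((y,z),(y,z)\big)\le c.$$

Now fix a slice $Q_{u,S}$. Put $\hat\mu_i=\mu_i/\|\mu_i\|$ and
$$O_i=C_i^{\dagger/2}Z_i+\hat\mu_is_i^T.$$
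Then $O_iO_i^T=\mathrm{Proj}_{\mathcal D_i}+\hat\mu_i\hat\mu_i^T$. The norm of a sum of two projections is at most one plus the norm of their product, so $\|O_i\|^2\le1+\rho_i$. Hence $O=O_S\otimes s_{N\setminus S}^T$ satisfies $\|O\|^2\le\kappa_S$.

For arbitrary row vectors $f_R$, let $F=O\sum_{R\subseteq S}f_R\otimes\Pi_R$. Orthogonality of the $\Pi_R$ gives
$$F^TF\preceq\kappa_S\sum_{R\subseteq S}f_R^Tf_R\otimes\Pi_R,\qquad\text{so}\qquad\operatorname{tr}(F\hat\Gamma F^T)\le\kappa_S\sum_{R\subseteq S}f_RK_Rf_R^T.$$
We also have
$$\langle W_iP_i^{1/2},\,O_i(I-s_is_i^T)\rangle=g_i,\qquad\langle W_iP_i^{1/2},\,O_is_is_i^T\rangle=\sqrt{a_i}.$$
Substituting $F(I\otimes P_N^{1/2})$ into (1) therefore yields
$$\operatorname{SoV}(Q_{u,S};\Gamma)\ge\sum_{R\subseteq S}\Big[2g_R\sqrt{a_{S\setminus R}}\,\langle u,f_R\rangle-\kappa_S\,f_RK_Rf_R^T\Big].$$
By (1) and (3), the supremum of the right side over the $f_R$ is $V(u,S)/\kappa_S$. ∎

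### A.3 Proof of Corollary 1

Multiplying every $K_R$ by $\kappa$ multiplies the cost by $\kappa$ and divides all variances by $\kappa$. Parts 1 and 2 follow from Theorem 1.

For part 3, take $p_i$ uniform for $i\in N$, as the proof of Lemma 3 allows. Then $\mu_i$ is constant and $L_iL_i^T$ is circulant. By Lemma 4, all cells in a slice have the same variance. By Theorem 1, that variance is at most the competitor's average over the slice.

Averaging within slices is an average of permutations within tables. It therefore does not increase a regular loss, and monotonicity completes the proof. ∎

## Appendix B. The Other Proofs for the Base Mechanisms

**Proof of Lemma 1.** The objective is convex and lower semicontinuous, and the feasible set is compact. The point $K_j=I/(2n)$ is strictly feasible and has finite objective. So the minimum is attained and equals the Lagrange dual
$$\sup_{t\ge0,\ \lambda}\Big\{\sum_j\inf_{K\succeq0}\big[\operatorname{SoV}(Y_j;K)+t\operatorname{tr}(\Lambda K)\big]-t\Big\}.$$

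We claim that the infimum for $Y=Y_j$ is $2\sqrt t\,\|Y\Lambda^{1/2}\|_*$. When $\operatorname{SoV}(Y;K)$ is finite,
$$\|Y\Lambda^{1/2}\|_*\le\|YK^{\dagger/2}\|_F\,\|K^{1/2}\Lambda^{1/2}\|_F,$$
which gives the lower bound by the AM–GM inequality.

For the upper bound, put $D=t\Lambda+\delta I$ and
$$K=D^{-1/2}(D^{1/2}Y^TYD^{1/2})^{1/2}D^{-1/2}.$$
Then $\operatorname{SoV}(Y;K)=\operatorname{tr}(DK)=\|YD^{1/2}\|_*$, and we let $\delta\to0$. Maximizing over $t$ completes the proof. ∎

**Proof of Lemma 2.** Let $z=\phi(j)-\mu$. Mixing $p$ with weight $t$ on column $j$ changes the covariance to $(1-t)(C+tzz^T)$.

Suppose $z$ has a nonzero component $z_\perp$ orthogonal to the range of $C$. A nuclear norm is at least the sum of the nuclear norms of diagonal blocks, so
$$\operatorname{tr}(C+tzz^T)^{1/2}=\big\|[\,C^{1/2},\ \sqrt t\,z\,]\big\|_*\ge g+\sqrt t\,\|z_\perp\|.$$
For small $t$ this contradicts maximality. Hence the range of $C$ is $\mathcal D$. The derivative of the objective at $t=0$ is then $(z^TC^{\dagger/2}z-g)/2$, and it must be nonpositive.

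Let $p'$ be another maximizer, with center $\mu'$ and covariance $C'$. Averaging the inequality just proved over $p'$ gives
$$\operatorname{tr}(C^{\dagger/2}C')+(\mu'-\mu)^TC^{\dagger/2}(\mu'-\mu)\le g.$$
Cauchy–Schwarz gives $g^2=(\operatorname{tr}C'^{1/2})^2\le g\operatorname{tr}(C^{\dagger/2}C')$. Since $\mu'-\mu\in\mathcal D$, it follows that $\mu'=\mu$. ∎

**Proof of Lemma 3.** The objective $\operatorname{tr}C^{1/2}$ depends only on $p$ and $W^TW$. It is concave in $p$, because $C$ is concave in the semidefinite order and $\operatorname{tr}(\cdot)^{1/2}$ is monotone and concave. Under a transitive symmetry, the uniform distribution is therefore a maximizer, and $W^TW\mathbf 1$ is constant.

The prefix and range matrices have independent columns, so Lemma 2 forces $p$ to have full support. Balance would require $p\propto(W^TW)^{-1}\mathbf 1$. For prefixes, $W^TWe_m=\mathbf 1$. For ranges, $W^TW(e_1+e_m)=(m+1)\mathbf 1$. Neither vector has full support for the stated values of $m$. ∎

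**Proof of Lemma 4.** Expanding $W_S$ by (2) gives
$$Q_{u,S}=\sum_{R\subseteq S}(uK_R^{\dagger/2}\otimes L_R\otimes\mu_{S\setminus R})(K_R^{1/2}\otimes\mathrm{Sub}_R\otimes\mathbf 1^T),$$
so the estimate is unbiased. Independence of the noise gives the covariance. Taking its trace gives (3). ∎

## Appendix C. Proofs for the Approximation Scheme

**Lemma 6.** *Let $M$ be a matrix and $\Pi_1,\dots,\Pi_n$ mutually orthogonal projections. Put $D_j=(M\Pi_jM^T)^{1/2}$, and let $\Xi_j$ be an orthogonal projection whose range contains that of $D_j$. Then*
$$\|M\|_*\ge\sum_j\operatorname{tr}D_j-2\sum_{i<j}\operatorname{tr}(D_j\Xi_i).$$

*Proof.* Let $U_j=D_j^\dagger M\Pi_j$ and $G_j=(I-\Xi_1)\cdots(I-\Xi_{j-1})$. Then $U_iU_j^T=0$ for $i\ne j$, $U_jU_j^T\preceq\Xi_j$, and $MU_j^T=D_j$. The matrix $U=\sum_jG_jU_j$ satisfies
$$UU^T\preceq\sum_jG_j\Xi_jG_j^T=\sum_j(G_jG_j^T-G_{j+1}G_{j+1}^T)\preceq I.$$
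Therefore $\|M\|_*\ge\langle M,U\rangle=\sum_j\operatorname{tr}(D_jG_j^T)$.

For a unit vector $y_0$, put $y_i=(I-\Xi_i)y_{i-1}$, so that $G_j^Ty_0=y_{j-1}$. Let $\delta=1-\langle y_0,y_{j-1}\rangle\ge0$. Then
$$\delta=\sum_{i<j}\langle\Xi_iy_0,\Xi_iy_{i-1}\rangle,\qquad\sum_{i<j}\|\Xi_iy_{i-1}\|^2=1-\|y_{j-1}\|^2\le2\delta.$$
Cauchy–Schwarz gives $\delta\le2\sum_{i<j}\|\Xi_iy_0\|^2$. Apply this to each eigenvector of $D_j$. ∎

Fix a maximizer $\lambda$ in (4), and write $t_R=g_R\|Y_R\Lambda^{1/2}\|_*$.

**Lemma 7.** *Let $N'\subseteq N$ and $k^2\eta\le1/10$. Suppose $\theta_i\Pr_{B,S}(i\in A)\le\eta$ whenever $B\subseteq H$, $S\subseteq N'$, $v_{B,S}>0$ and $i\in N'\setminus S$. Then*
$$\sqrt{\mathrm{OPT}}\ge(1-2.12\,k^2\eta)\sum_{R\subseteq N'}t_R.$$

*Proof.* Let $M$ stack the matrices $\sqrt{w_A}\,Q_A(\Lambda\otimes P_N)^{1/2}$. By Lemma 1, $\sqrt{\mathrm{OPT}}\ge\|M\|_*$.

For $v_{B,R}>0$, define an isometry $J_{B,R}$ on vectors $y$ indexed by the rows of $W_{B\cup R}$. The block of $J_{B,R}\,y$ for table $A$ is
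$$\sqrt{w_A/v_{B,R}}\ \,y\otimes\mu_{A\setminus(H\cup R)}$$
if $A\cap H=B$ and $A\supseteq R$, and zero otherwise. Different sets $B$ use disjoint tables, so placing these maps side by side gives an isometry $J_R$. Comparing blocks shows that
$$M(I\otimes\Pi_R)=J_R\big(Y_R\Lambda^{1/2}\otimes Z_R\otimes s_{N\setminus R}^T\big).$$

Apply Lemma 6 to the projections $I\otimes\Pi_R$ with $R\subseteq N'$, ordered by increasing $|R|$. We take $\Xi_R=J_RJ_R^T$, and we have
$$D_R=J_R\big((Y_R\Lambda Y_R^T)^{1/2}\otimes C_R^{1/2}\big)J_R^T.$$
Let $t_{B,R}\ge0$ be $g_R$ times the trace of the diagonal block $B$ of $(Y_R\Lambda Y_R^T)^{1/2}$. Then $\operatorname{tr}D_R=t_R=\sum_Bt_{B,R}$.

Direct multiplication gives
$$J_{B,S}^TJ_{B,R}=\frac{v_{B,R\cup S}}{\sqrt{v_{B,R}\,v_{B,S}}}\ I\otimes\mu_{R\setminus S}^T\otimes\mu_{S\setminus R}.$$
Moreover, $\Pr_{B,S}(R\subseteq A)=v_{B,R\cup S}\,a_{R\setminus S}/v_{B,S}$ and $\mu_i^TC_i^{1/2}\mu_i=\theta_ia_ig_i$. Hence
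$$\operatorname{tr}(D_R\Xi_S)=\sum_Bt_{B,R}\ \Pr\nolimits_{B,R}(S\subseteq A)\ \Pr\nolimits_{B,S}(R\subseteq A)\ \theta_{R\setminus S},$$
where the sum is over the $B$ with $v_{B,R}\,v_{B,S}>0$.

Suppose $S$ precedes $R$. Then $j=|R\setminus S|\ge1$ and $|S\setminus R|\le j$. Adding the elements of $R\setminus S$ one at a time, the chain rule gives $\Pr_{B,S}(R\subseteq A)\,\theta_{R\setminus S}\le\eta^j$.

Now fix $R\setminus S$ and sum $\Pr_{B,R}(S\subseteq A)$ over $S$. The sum is at most the expected number of subsets of $A\setminus R$ of size at most $j$. Since $|A\setminus R|\le k-1$, this is at most $k^j$. Therefore
$$\sum_{S\text{ before }R}\operatorname{tr}(D_R\Xi_S)\le t_R\big((1+k\eta)^k-1\big)\le1.06\,k^2\eta\,t_R.\qquad∎$$

**Proof of Theorem 2.** Take $N'=N$ in Lemma 7, and use $(1-2.12x)^{-2}\le1+7x$ for $0\le x\le1/10$. ∎

**Proof of Lemma 5.** Let $W$ have $r$ rows. Its singular values are
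$$\frac1{2\sin\frac{(2j-1)\pi}{4m+2}}\ \text{ for prefixes},\qquad\frac{\sqrt{m+1}}{2\sin\frac{j\pi}{2m+2}}\ \text{ for ranges}.$$
These are standard, since in both cases $(W^TW)^{-1}$ is a multiple of a second-difference matrix. In both cases the $j$th value is at least $\sqrt{rm}/(\pi j)$.

Evaluating the centering objective at the uniform distribution gives
$$g\ge\|W\|_*/\sqrt m-\sqrt r\ge\sqrt r\,(\pi^{-1}\ln m-1).$$
The entries of $W$ are 0 or 1, so $\theta g\le\|C^{1/2}\|\le\sqrt{\operatorname{tr}C}\le\sqrt r/2$. Together with $\theta\le1$, this proves the claim. ∎

**Proof of Theorem 3.** Let $h=\lceil20k^3/\varepsilon\rceil$ and $b=\lceil5k2^{k/2}/\varepsilon\rceil$. If $d\le bh$, take $H=[d]$, which is optimal.

Otherwise, sort the attributes by decreasing $a_i$ and divide the first $bh$ into $b$ consecutive groups of size $h$. Each set $R$ in (5) meets at most $k$ groups. By Corollary 1, some group $G$ therefore satisfies
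$$\sum_{R\cap G\ne\emptyset}\tau_R\le\frac{kT_\emptyset}b\le\frac\varepsilon5\sqrt{\mathrm{OPT}}.\tag{6}$$
Let $H$ consist of the attributes before $G$, and let $N'$ consist of those after $G$.

*Sets that meet $G$.* Expand the core factors of $Y_R$ by (2). This writes $g_RY_R\Lambda^{1/2}$ as a sum over $B'\subseteq H$ of products of two matrices.

- The first stacks $g_R\sqrt{v_{B,R}}\,L_{B'}\otimes\mu_{B\setminus B'}$ over $B\supseteq B'$, with zero blocks elsewhere. Its Frobenius norm is $\tau_{B'\cup R}$.
- The second is $(\mathrm{Sub}_{B'}\otimes\mathbf 1^T)\Lambda^{1/2}$. Its Frobenius norm is at most 1.

Thus $t_R\le\sum_{B'\subseteq H}\tau_{B'\cup R}$. By (6), the sets that meet $G$ contribute at most $\frac\varepsilon5\sqrt{\mathrm{OPT}}$ to $T_H$.

*Sets inside $N'$.* Let $S\subseteq N'$, $i\in N'\setminus S$ and $j\in G$. In a table that contains $i$ but not $j$, replace $i$ by $j$. This preserves $w_A$ and the conditioning event, and it does not decrease $a_A$. Hence $\Pr_{B,S}(i\in A)\le\Pr_{B,S}(j\in A)$.

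The right sides sum to at most $k$ over $j\in G$. So Lemma 7 applies with $\eta=k/h$, for which $k^2\eta\le\varepsilon/20$.

Combining the two cases,
$$T_H\le\big((1-0.106\,\varepsilon)^{-1}+\varepsilon/5\big)\sqrt{\mathrm{OPT}}\le(1+0.32\,\varepsilon)\sqrt{\mathrm{OPT}}.$$
Squaring completes the proof. ∎

## Appendix D. Proof of Theorem 4

By Lemma 1, $\sqrt{\mathrm{OPT}}$ is a maximum over distributions on records. Imbalance makes certain four-way correlations profitable in this maximum. We arrange that a distribution can profit from them only if a given system of parity equations has a good assignment. All implicit constants depend only on $W$.

### D.1 A consequence of imbalance

Both balance and $\mathrm{OPT}$ depend on $W$ only through $W^TW$. We may therefore assume that the columns $\phi$ span their ambient space. Choose $o$ with $o^T\phi\equiv1$.

Let $q$ maximize $\operatorname{tr}(\mathbb E_q\phi\phi^T)^{1/2}$, and put $M=\mathbb E_q\phi\phi^T$ and $\nu=\mathbb E_q\phi$. Apply the perturbation argument of Lemma 2 to $(1-t)M+t\phi\phi^T$. It shows that $M$ is invertible and that
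$$\phi^TM^{-1/2}\phi\le\operatorname{tr}M^{1/2}\quad\text{for every column }\phi.\tag{7}$$

We claim that $\nu^T\phi$ is not constant on the support of $q$. Suppose it is. The support spans the space, so $\nu$ is a multiple of $o$, and $\nu\perp\mathcal D$.

For any distribution $p'$, with covariance $C'$, form the matrix $O_i$ of Appendix A.2 from $p'$, using $\nu/\|\nu\|$ in place of $\hat\mu_i$. This matrix is a contraction. Pairing it with $W\operatorname{diag}(p')^{1/2}$ gives
$$\operatorname{tr}(\mathbb E_{p'}\phi\phi^T)^{1/2}\ge\operatorname{tr}C'^{1/2}+\|\nu\|.$$
For $p'=q$, the triangle inequality makes this an equality. So $q$ also maximizes $\operatorname{tr}C'^{1/2}$, and its center is orthogonal to $\mathcal D$. This contradicts imbalance.

Let $\beta:[m]\to[-1,1]$ be a positive multiple of $\nu^T\phi-\|\nu\|^2$, and put $e=\mathbb E_q[\beta\phi]$. Then $o^Te=\mathbb E_q\beta=0$, and the claim gives $\nu^Te>0$.

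### D.2 Two small workloads

For a pair of values, let $\psi=\phi\otimes\phi'$ be the product of their columns. Put $\bar\nu=\nu\otimes\nu$, $\bar M=M\otimes M$ and $\xi=\psi-\bar\nu$.

For a distribution $\lambda$ on one pair or on two pairs, respectively, define
$$f_1(\lambda)=\operatorname{tr}(\mathbb E_\lambda\psi\psi^T)^{1/2},\qquad f_2(\lambda)=\operatorname{tr}(\mathbb E_\lambda yy^T)^{1/2},\quad y=(\psi,\psi').$$
These are the nuclear norms in Lemma 1 for the workloads $\{\{1,2\}\}$ and $\{\{1,2\},\{3,4\}\}$. An index 0 will mean that all values are independent with law $q$.

If $X,X_0\succeq0$ and the range of $X$ lies in that of $X_0$, strict concavity gives
$$\operatorname{tr}X^{1/2}\le\operatorname{tr}X_0^{1/2}+\tfrac12\operatorname{tr}\big(X_0^{\dagger/2}(X-X_0)\big).\tag{8}$$
Equality holds only at $X=X_0$. Near $X_0$, the gap is $O(\|X-X_0\|^2)$.

By (7), $\psi^T\bar M^{-1/2}\psi\le\operatorname{tr}\bar M^{1/2}$. So (8) gives
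$$f_1(\lambda)\le f_1^0,\quad\text{with equality only if }\mathbb E_\lambda\psi\psi^T=\bar M.\tag{9}$$

For $f_2$, use the coordinates $(\psi\pm\psi')/\sqrt2$. In them, $X_0=\mathbb E_0yy^T$ is block diagonal with blocks $\bar M\pm\bar\nu\bar\nu^T$. The first block is invertible. The second is a rank-one perturbation of $\bar M$ that annihilates $o\otimes o$, so its range is $\mathcal V=(o\otimes o)^\perp$.

The space $\mathcal V$ contains every $\xi$, and also $e\otimes e$. Thus (8) applies to $f_2$ for every $\lambda$. Expanding the linear term gives
$$y^TX_0^{\dagger/2}y=h(\psi)+h(\psi')-\Omega(\xi,\xi').\tag{10}$$
Here $h$ is a quadratic polynomial. Since $(o\otimes o)^T\psi=1$, it is a linear function of $\psi\psi^T$. The form $\Omega$ is the restriction to $\mathcal V$ of
$$(\bar M-\bar\nu\bar\nu^T)^{\dagger/2}-(\bar M+\bar\nu\bar\nu^T)^{-1/2}.$$

For $t>0$, let $\chi_t=(\bar M+tI)^{-1}\bar\nu$. Then $0<\bar\nu^T\chi_t<\bar\nu^T\bar M^{-1}\bar\nu=1$. Combine the identity $x^{-1/2}=\frac1\pi\int_0^\infty\frac{dt}{\sqrt t(x+t)}$ with the Sherman–Morrison formula. For $v\in\mathcal V$ this gives
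$$\Omega(v,v)=\frac2\pi\int_0^\infty\frac{(\chi_t^Tv)^2}{1-(\bar\nu^T\chi_t)^2}\,\frac{dt}{\sqrt t}.$$
So $\Omega$ is positive semidefinite. As $t\to\infty$, we have $t\chi_t^T(e\otimes e)\to(\nu^Te)^2>0$. Hence
$$\zeta:=\Omega(e\otimes e,e\otimes e)>0.$$

### D.3 Encoding parity equations

Consider equations $z_{v_1}z_{v_2}z_{v_3}=b$ over $\pm1$, each on three distinct variables. The *value* of a system is $\max_z\mathbb E[b\,z_{v_1}z_{v_2}z_{v_3}]$, where the equation is uniformly random. Håstad [13] proved that, for every small $\delta>0$, it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$.

We list the variables of a random equation in random order. We also set $v_4=*$, a new symbol shared by all equations.

Create a *cloud* $(v,j,s)$ of $n$ attributes for each variable $v$, position $j\le3$ and sign $s$. Create two more clouds $(*,4,\pm)$.

Given an equation, a *left pair of sign $s$* is drawn as follows. Choose uniform signs $s_1,s_2$ with $s_1s_2=s$. Then choose a uniform attribute from each of $(v_1,1,s_1)$ and $(v_2,2,s_2)$. A *right pair* uses positions 3 and 4 in the same way.

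Draw an equation, and then draw two pairs $S,S'$:

- With probability $1/2$, draw a left pair of uniform sign $s$ and a right pair of sign $-bs$.
- With probability $1/4$, draw two independent left pairs with independent uniform signs.
- With probability $1/4$, do the same with two right pairs.

Let $\mathcal G$ be this distribution conditioned on $S\cap S'=\emptyset$, an event of probability $1-O(1/n)$. For a distribution $\lambda$ on records and a positive integer $c$, define
$$\Phi(\lambda)=\mathbb E_{\mathcal G}\big[f_2(\lambda_{S,S'})+cf_1(\lambda_S)+cf_1(\lambda_{S'})\big],\qquad\Phi_0=f_2^0+2cf_1^0.$$
Here subscripts on $\lambda$ denote marginal distributions.

For a record $r$, let $\Psi(r)=-\mathbb E_{\mathcal G}\,\Omega(\xi(r_S),\xi(r_{S'}))$. Also let $\Delta(\lambda_S)=\mathbb E_{\lambda_S}h-\mathbb E_0h$. By (8) and (10),
$$\mathbb E_{\mathcal G}f_2(\lambda_{S,S'})\le f_2^0+\tfrac12\mathbb E_\lambda\Psi+\tfrac12\mathbb E_{\mathcal G}\big[\Delta(\lambda_S)+\Delta(\lambda_{S'})\big].\tag{11}$$

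To compute $\Psi(r)$, let $\alpha_{v,j}$ be half the difference between the averages of $\phi$ over the clouds $(v,j,+)$ and $(v,j,-)$. Fix an equation. The mean of $\xi$ over its left pairs of sign $s$ is $\sigma+s\alpha$, where $\alpha=\alpha_{v_1,1}\otimes\alpha_{v_2,2}$ and $\sigma\in\mathcal V$ does not depend on $s$. For right pairs the mean is $\sigma'+s\alpha'$, where $\alpha'=\alpha_{v_3,3}\otimes\alpha_{*,4}$. Adding the three cases gives
$$\Psi(r)=\mathbb E\Big[\tfrac b2\,\Omega(\alpha,\alpha')-\tfrac14\,\Omega(\sigma+\sigma',\sigma+\sigma')\Big]+O(1/n).\tag{12}$$

**Completeness.** Suppose an assignment $z$ has value at least $1/2$, and set $z_*=1$. Define a distribution $\lambda_1$ as follows. Draw independent uniform signs $\epsilon_1,\epsilon_2$, and set $\epsilon_3=\epsilon_1$ and $\epsilon_4=\epsilon_2$. Given these signs, draw all attributes independently, using the law $q\cdot(1+s\epsilon_jz_v\beta)$ in cloud $(v,j,s)$.

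Every left or right pair uses one odd and one even position. Its law under $\lambda_1$ is therefore exactly $q\otimes q$.

Given the signs, the four attributes of $S$ and $S'$ are independent. To compute $\mathbb E_{\lambda_1}\Psi$, we may thus replace each $\phi$ in (12) by its conditional mean $\nu+s\epsilon_jz_ve$. This gives $\sigma=\sigma'=0$ and $\Omega(\alpha,\alpha')=\zeta z_{v_1}z_{v_2}z_{v_3}$. So $\mathbb E_{\lambda_1}\Psi\ge\zeta/5$ for all large $n$.

Let $\lambda=(1-t)\lambda_0+t\lambda_1$. Its $f_1$ terms equal $f_1^0$ and its $\Delta$ terms vanish. Also $\mathbb E_0\Psi=0$, and (11) is tight up to $O(t^2)$. Hence
$$\Phi(\lambda)\ge\Phi_0+t\zeta/10-O(t^2).$$
Fixing a small $t$ gives $\max\Phi\ge\Phi_0+2\gamma$, where $\gamma>0$ depends only on $W$. In particular, $\gamma$ does not depend on $c$.

**Soundness.** Suppose the value is at most $\delta$. Consider the symmetric trilinear form
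$$\Theta(z,z',z'')=\mathbb E[b\,z_{v_1}z'_{v_2}z''_{v_3}].$$
The polynomial $\Theta(z,z,z)$ is odd and multilinear, so its absolute value is at most $\delta$ when $\|z\|_\infty\le1$. By polarization, $|\Theta|\le9\delta/2$ on triples of such vectors.

Expanded in coordinates, $\mathbb E[b\,\Omega(\alpha,\alpha')]$ is a bounded linear combination of $O(1)$ values of $\Theta$ at bounded vectors. Since $\Omega\succeq0$, equation (12) gives $\Psi(r)\le O(\delta+1/n)$ for every record.

Let $\iota(c)$ be the maximum of $c(f_1-f_1^0)+\Delta/2$ over distributions on one pair. By (9), $f_1\le f_1^0$, and $\Delta$ vanishes wherever $f_1=f_1^0$. Compactness then gives $\iota(c)\to0$ as $c\to\infty$. By (11),
$$\max\Phi\le\Phi_0+2\iota(c)+O(\delta+1/n).$$
Choose the constants $c$, $n$ and $\delta\le1/2$ so that this is at most $\Phi_0+\gamma$.

It is therefore NP-hard to distinguish $\max\Phi\ge\Phi_0+2\gamma$ from $\max\Phi\le\Phi_0+\gamma$.

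### D.4 From $\Phi$ to a workload

Clearing denominators gives
$$n_0\Phi(\lambda)=\sum_j\|Y^{(j)}\Lambda^{1/2}\|_*,$$
where the integer $n_0$ and the number of terms are polynomial. Each $Y^{(j)}$ consists of one or two two-way tables.

For each $j$, create $\ell$ fresh attributes. For each of them, add to the workload the tables of $Y^{(j)}$ extended by that attribute. The result is a set of distinct three-way tables with unit weights.

Apply (4) with all cloud attributes in the core. Then $\mathcal R$ consists of $\emptyset$ and the fresh singletons. The singletons contribute $\ell gn_0\Phi(\lambda)$. By the triangle inequality, $\emptyset$ contributes at most $\sqrt{\ell a}\,n_0\Phi(\lambda)$.

For a lower bound, take the stacked matrix from the proof of Lemma 7, with $\lambda$ maximizing $\Phi$. For each fresh attribute $i$, keep the rows of the tables containing $i$ and multiply by $I\otimes\Pi_{\{i\}}$. If $i$ was created for $j$, this block has nuclear norm $g\|Y^{(j)}\Lambda^{1/2}\|_*$.

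These blocks use disjoint rows and orthogonal projections. So the sum of their nuclear norms is at most the nuclear norm of the whole matrix. Thus
$$\ell g\,n_0\max\Phi\ \le\ \sqrt{\mathrm{OPT}}\ \le\ (\ell g+\sqrt{\ell a})\,n_0\max\Phi.$$
A large constant $\ell$ preserves the gap. This proves hardness within some factor $1+\varepsilon$ for $k=3$.

Finally, take $\lfloor k/3\rfloor$ copies of this workload on disjoint attributes, and form every union of one table from each copy. The new workload matrix is the Kronecker power of the old one, and $\mathrm{OPT}$ is raised to the same power. The upper bound follows by taking Kronecker products of cost matrices. The lower bound follows by taking product distributions in Lemma 1. The gap therefore becomes $(1+\varepsilon)^{\lfloor k/3\rfloor}$. ∎
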